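# How Much Can Repeated Mixing Achieve?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mixing procedure of Günlük and Pochet turns several mixed-integer rounding (MIR) inequalities into a stronger one. We determine, up to a constant factor, the worst-case integrality gap left by repeating it on two of the problems for which it was proposed: capacitated facility location with general non-negative costs, and capacitated network design. With $m$ integer variables, the gap after $t\ge1$ rounds is $\Theta(1+m/t)$.

The upper bound uses only simple MIR inequalities. The lower bound holds on instances of linear size with a single capacity or batch size and 0-1 costs, which in the location problem are not metric. Each round may use any number of affine base inequalities valid for the current relaxation, in any number of independent groups, and may add every inequality of the associated convex hull.

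The restriction to affine base inequalities is essential. On our location instances, one inequality built from convex piecewise linear base functions gives the optimum within a factor $3/2$, whereas any constant factor takes $\Omega(m)$ affine rounds.

**Keywords:** mixed integer programming, mixing inequalities, rank, integrality gap, facility location, network design.

## 1 Introduction.

A class of cutting planes can be judged by the polyhedra it describes, or by the bounds it gives on the problems to which it is applied. The mixing inequalities of Günlük and Pochet [14] pass the first test: they describe the convex hull of the set defined by their base inequalities. For facility location they include the $(k,l,S,I)$ inequalities of Aardal, Pochet and Wolsey [1], and for network design they strengthen the flow-cut-set inequalities. This paper concerns the second test.

There are three natural ways to improve on [14]. One can look for better base inequalities. One can strengthen the inequalities for independent groups of base inequalities in [14, Section 6], where no convex hull is given. Finally, one can iterate. We show that, with affine base inequalities, all three together do no better in the worst case than an elementary use of MIR inequalities, up to a constant factor.

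The closest earlier gap results concern fixed families of cuts, or lift-and-project hierarchies. For metric capacitated facility location, Kolliopoulos and Moysoglou [15] prove unbounded gaps for the Sherali–Adams hierarchy and for effective capacity inequalities. One MIR inequality closes the gap on each of these two instances. Li [16] proves a logarithmic gap for capacitated $k$-median with rectangle constraints, which are the base and MIR inequalities of [14, Section 3.2]. In network design, knapsack cover inequalities leave a linear gap (see Chakrabarty, Chekuri, Khanna and Korula [6]).

On the positive side, metric capacitated facility location has a relaxation with constant gap (see An, Singh and Svensson [2]). The non-metric problem with polynomially bounded integer data has a logarithmic approximation algorithm (see Bar-Ilan, Kortsarz and Peleg [3]).

The mixing closure of a general polyhedron was introduced by Dash and Günlük [11], who show that some valid inequalities have no polynomial-size mixing proof. For specially constructed polyhedra, linear rank bounds are known for split cuts and their generalizations (see Cornuéjols and Li [9], Dash and Dubey [10]). For packing and covering problems, Bodur, Del Pia, Dey and Molinaro [5] give rank bounds logarithmic in the integrality gap. Our argument follows the inductive pattern of Chvátal, Cook and Hartmann [8]. The new difficulty is that a single cut may involve arbitrarily many integer forms.

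We now fix the notation. Let $P$ be a polyhedron with points $z=(v,y)$, and suppose that $X=\{z\in P: y\in Z^m\}$ is non-empty. An *integer form* is an affine function of $y$ with integer coefficients. A *base system* for a set $K$ consists of a number $B>0$, affine functions $f_0,\dots,f_\ell$ of $z$, disjoint finite index sets $I_0,\dots,I_\ell$, integer forms $g_a$ and numbers $\pi_a$, such that the inequalities

$$
f_j+Bg_a\ge\pi_a\quad(a\in I_j,\ 0\le j\le \ell),\qquad f_j\ge0\quad(j\ge1),\qquad f_0\ge\sum_{j=1}^{\ell}f_j \tag{1}
$$

hold on $K$. Let $Q$ be the mixed-integer set defined by (1) when each $f_j$ is replaced by a real variable $\xi_j$ and each $g_a$ by an integer variable $\eta_a$. A *mixing cut* is obtained by substituting $(f,g)$ for $(\xi,\eta)$ in any linear inequality valid for $Q$. Let $M(K)$ be the set of points of $K$ that satisfy all mixing cuts of all base systems for $K$. Put $P^0=P$ and $P^t=M(P^{t-1})$, and note that $X\subseteq P^t$.

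When $\ell=0$ and there is one base inequality, these cuts include the MIR inequality

$$
f_0\ge\gamma(\tau-g),\qquad \tau=\lceil\pi/B\rceil,\quad\gamma=\pi-(\tau-1)B. \tag{2}
$$

They therefore include all split cuts of a polyhedron (see Nemhauser and Wolsey [18]). When $\ell=0$ and $I_0$ is arbitrary, we obtain the inequalities of [14, Theorem 2.1] with an affine left-hand side. For general $\ell$ we obtain those of [14, Lemma 6.2] with an affine majorant $f_j$ for each group, and every strengthening of them that is valid for $Q$.

For an objective $cv+hy$, let $\mathrm{opt}$ and $\mathrm{lp}_t$ denote its infima over $X$ and $P^t$.

**Theorem 1.1** *(i) Suppose that $h\ge0$, and that every $(v,y)\in P$ satisfies $cv\ge0$, $y\ge0$ and $(v,\lceil y\rceil)\in X$. Then for all $t\ge1$,*

$$\mathrm{opt}\le(6+12m/t)\,\mathrm{lp}_t .$$

*(ii) Let $n$ be a positive multiple of $36$. There exist*

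* *a capacitated facility location instance with $290n$ depots of equal capacity, $289n$ clients, and non-metric costs in $\{0,1\}$, and*
* *a single-origin network design instance with $865n$ edges, existing capacities, one batch size, unit installation costs and no routing costs,*

*both with integer data of magnitude $O(n)$, such that*

$$n/3\le\mathrm{opt}\le n/2\qquad\text{and}\qquad\mathrm{lp}_t\le504\,t\quad\text{for all }t\ge1 .$$

With non-negative costs, both problems satisfy the hypothesis of (i). Their worst-case gap with at most $m$ integer variables is therefore $\Theta(1+m/t)$. We have not tried to optimize the constants.

Section 2 proves part (i). Section 3 gives a general criterion for a point to survive many rounds, and Section 4 uses it to prove part (ii). Section 5 treats other families of cuts. Section 6 shows that non-linear base inequalities escape the lower bound.

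## 2 An Upper Bound.

Write $y(T)=\sum_{u\in T}y_u$. We use one special case of (2). Let $L$ be affine and $0<W\le\Lambda$. If $L+W\ge0$ and $L+\Lambda y(T)\ge0$ hold on $K$, then

$$L+Wy(T)\ge0\quad\text{holds on }M(K). \tag{3}$$

To see this, take $f_0=L+W$, $B=\Lambda$, $g=y(T)$ and $\pi=W$.

**Lemma 2.1** *Under the hypothesis of Theorem 1.1(i), let $T_0,\dots,T_r$ partition $\{1,\dots,m\}$, where $T_0$ may be empty. Suppose that $W_i=\min\{\mathrm{opt},h(T_i)\}$ is positive for $1\le i\le r$. Then $P^r$ satisfies*

$$cv+hy+h(T_0)+\sum_{i=1}^rW_i\,y(T_i)\ge\mathrm{opt}. \tag{4}$$

**Proof.** We claim that for large $\Lambda$ and every $J\subseteq\{1,\dots,r\}$, the polyhedron $P$ satisfies

$$cv+hy+h(T_0)+\sum_{i\in J}W_i+\Lambda\sum_{i\ge1,\ i\notin J}y(T_i)\ge\mathrm{opt}. \tag{5}$$

Consider the face of $P$ on which the last sum vanishes. There (5) is trivial if $W_i=\mathrm{opt}$ for some $i\in J$, and otherwise it follows by rounding $y$ up. If the face is non-empty, linear programming duality supplies $\Lambda$. If it is empty, the last sum has a positive minimum on $P$, so a large $\Lambda$ again works.

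Take $\Lambda\ge\max_iW_i$. Pair the inequalities (5) that differ only in whether $1\in J$, and apply (3) to each pair. Repeat with the indices $2,\dots,r$. After $r$ rounds we obtain (4). ∎

**Proof of Theorem 1.1(i).** We may assume that $\mathrm{opt}=1$. Let $b=\lceil3m/t\rceil$ and $T_0=\{u:h_u\le1/(2m)\}$. Put all other indices with $h_u\ge1/(2b)$ into one part.

If $b\ge m$, no index remains. Otherwise the remaining indices fall into $\lceil\log_2(m/b)\rceil\le m/b$ classes, within each of which the costs differ by a factor at most $2$. Split each class into as few parts of size at most $b$ as possible. There are then at most $1+2m/b\le3m/b\le t$ parts besides $T_0$. Discard the empty ones.

In both cases $r\le t$ and $h(T_0)\le1/2$. Moreover $W_i\le2b\,h_u$ for all $u\in T_i$ and $i\ge1$. Hence (4) gives $(1+2b)(cv+hy)\ge1/2$ on $P^t$. Finally, $2+4b\le6+12m/t$. ∎

## 3 Points That Survive Mixing.

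Let $q\ge2$ be an integer, $p=1/q$, and $V\subseteq\{1,\dots,m\}$. Let $\bar z$ be a point with $\bar y_u=p$ for $u\in V$ and $\bar y_u\in Z$ otherwise. For each $u\in V$, let $\Phi_u$ be a finite non-empty set of directions in $z$-space whose $y$-part is the $u$-th unit vector. Subtracting $p$ times such a direction sets $y_u$ to $0$, and adding $1-p$ times it sets $y_u$ to $1$.

A *selection* $\varphi$ chooses a direction $\varphi_u\in\Phi_u$ for each $u$ in a set $\mathrm{dom}\,\varphi\subseteq V$. A *strategy of depth $s$* is a chain $\mathcal F_0\subseteq\dots\subseteq\mathcal F_s$ of families of selections with two properties:

* $\mathcal F_0$ contains the empty selection.
* For $r<s$ and $u\in V$, every member of $\mathcal F_r$ extends to a member of $\mathcal F_{r+1}$ whose domain contains $u$.

Given a strategy, let $\mathcal Z_r$ consist of the points

$$\bar z-p\sum_{u\in D}\varphi_u+(1-p)\sum_{u\in O}\psi_u, \tag{6}$$

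where $\varphi\in\mathcal F_r$, $D\subseteq\mathrm{dom}\,\varphi$, $O\subseteq V\setminus D$ and $\psi_u\in\Phi_u$. Thus only the variables that are set to zero have to follow the strategy.

**Theorem 3.1** *If $7q\le r\le s$ and $\mathcal Z_r\subseteq K$, then $\mathcal Z_{r-7q}\subseteq M(K)$.*

**Proof.** Fix $z\in\mathcal Z_{r-7q}$, written as in (6), and let $F=V\setminus(D\cup O)$. Fix a base system for $K$, scaled so that $B=1$. It suffices to construct a finitely supported random point of $Q$ with mean $(f(z),g(z))$.

We may extend $\varphi$ to cover any $7q$ further indices, one at a time, while remaining in $\mathcal F_r$. If $|F|\le2q$, extend it to $F$ and round the coordinates in $F$ independently along the directions $\varphi_u$. This expresses $z$ as a mean of points of $K$ with integral $y$, and we are done. Assume therefore that $|F|>2q$.

*Step 1: a symmetric system.* Put $f_{\ell+1}=f_0-\sum_{j=1}^\ell f_j$ and $I_{\ell+1}=\emptyset$. Let $\epsilon_0=-1$ and $\epsilon_j=1$ for $j\ge1$, so that $\sum_j\epsilon_jf_j=0$ identically. To each $I_j$ with $j\ge1$ add a row $o_j$ with $g_{o_j}=0$ and $\pi_{o_j}=0$. All the slacks

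$$\sigma_a=f_j+g_a-\pi_a\qquad(a\in I_j,\ 0\le j\le\ell+1)$$

are non-negative on $K$. Define

$$Q'=\Big\{(\xi,\eta):\ \eta\text{ integral},\ \ \xi_j+\eta_a\ge\pi_a\ \ (a\in I_j),\ \ \sum_j\epsilon_j\xi_j=0\Big\}.$$

Put $\delta_j=\eta_{o_j}$ for $j\ge1$ and $\delta_0=\sum_{j=1}^{\ell+1}\delta_j$. Replace each $\xi_j$ by $\xi_j+\delta_j$ and each $\eta_a$ with $a\in I_j$ by $\eta_a-\delta_j$, and drop the added coordinates. This linear map sends $Q'$ into $Q$. It leaves the original coordinates of $(f(z),g(z))$ unchanged, since $\delta=0$ there. So we may work with $Q'$.

*Step 2: deleting rows.* A row $a\in I_j$ can be deleted in either of two cases, because a random point for the remaining system then extends to it.

* Suppose $\sigma_a(z)\ge1$. Then $\lceil\pi_a-\xi_j\rceil$ has mean less than $g_a(z)$. Obtain $\eta_a$ by adding to it a random non-negative integer of suitable mean.
* Suppose another row $b\in I_j$ has $\sigma_b(z)\le\sigma_a(z)$ and $g_a(z)-g_b(z)\in Z$. Take $\eta_a=\eta_b+g_a(z)-g_b(z)$.

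Every $g_a(z)$ is a multiple of $1/q$. We may thus assume that

$$|I_j|\le q\ \text{ for all }j,\qquad\sigma_a(z)<1\ \text{ for all }a. \tag{7}$$

*Step 3: reduced slopes.* For $u\in F$, let $g_{au}$ be the coefficient of $y_u$ in $g_a$. For $a\in I_j$ define

$$\mu_{ju}=\min_{\psi\in\Phi_u}\nabla f_j\cdot\psi,\qquad\alpha_{au}=\mu_{ju}+g_{au},$$

$$\lambda_{ju}=\mu_{ju}-\max\Big\{0,\min_{b\in I_j}\alpha_{bu}\Big\},\qquad\beta_{au}=\lambda_{ju}+g_{au},$$

with $\lambda_{ju}=\mu_{ju}$ if $I_j$ is empty. Thus $\alpha_{au}$ is the least slope of $\sigma_a$ along a direction in $\Phi_u$, and

$$\beta_{au}\le\alpha_{au},\quad\text{with equality whenever }\beta_{au}<0. \tag{8}$$

Let $T_a=\{u\in F:\beta_{au}>0\}$. We claim that $|T_a|\le5q$.

Fewer than $2q$ indices $u$ have $\alpha_{au}\ge1/2$. Otherwise, setting $2q$ of them to zero gives a point of $\mathcal Z_r$ and lowers $\sigma_a$ by at least $1$, contrary to (7). Likewise, at most three indices have $\alpha_{au}\le-1/2$. Otherwise, setting four of them to one along minimizing directions lowers $\sigma_a$ by at least $2(1-p)\ge1$.

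Now let $u\in T_a$. Some $b\in I_j$ has $\alpha_{bu}<\alpha_{au}$, and the difference is an integer. So either $\alpha_{au}\ge1/2$ or $\alpha_{bu}\le-1/2$. By (7), $|T_a|\le2q+3q$, as claimed.

*Step 4: the random point.* Let $A_u=-\sum_j\epsilon_j\lambda_{ju}$, and let $T$ consist of $2q$ indices of $F$ with the largest values of $|A_u|$. Extend $\varphi$ to cover $T$. For $u\in T$ put

$$e_{ju}=\nabla f_j\cdot\varphi_u-\lambda_{ju}\ge0,\qquad\text{so that}\qquad\sum_j\epsilon_je_{ju}=A_u.$$

We choose a random $Y\in\{0,1\}^F$ whose coordinates all have mean $p$. On $T$, it is the incidence vector of a uniformly random pair. On $F\setminus T$, it is independent of this pair and satisfies

$$|\Delta|\le\max_{u\in F\setminus T}|A_u|,\qquad\text{where }\Delta=\sum_{u\in F\setminus T}A_u(Y_u-p).$$

To obtain this, write $(p,\dots,p)$ as a mean of vertices of the section $\Delta=0$ of the cube $[0,1]^{F\setminus T}$. Each vertex has at most one fractional coordinate, which we round at random without bias.

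For $u\in T$ define

$$\theta_u=Y_u-p+Y_u\frac{\Delta}{2A_u}.$$

If $A_u=0$, then $\Delta=0$, and we read the fraction as zero. By independence, $\theta_u$ has mean zero. If $Y_u=0$, then $\theta_u=-p$. If $Y_u=1$, then $\theta_u\ge1-p-1/2\ge0$. Since $Y$ has exactly two ones in $T$,

$$\sum_{u\in T}A_u\theta_u=\sum_{u\in F}A_u(Y_u-p). \tag{9}$$

Now set

$$\xi_j=f_j(z)+\sum_{u\in F}\lambda_{ju}(Y_u-p)+\sum_{u\in T}e_{ju}\theta_u,\qquad\eta_a=g_a(z)+\sum_{u\in F}g_{au}(Y_u-p).$$

This point has mean $(f(z),g(z))$. Each $\eta_a$ is the value of $g_a$ at an integer vector, and (9) gives $\sum_j\epsilon_j\xi_j=0$.

*Step 5: the rows hold.* Fix an outcome $Y$ and a row $a\in I_j$. We have

$$\xi_j+\eta_a-\pi_a=\sigma_a(z)+\sum_{u\in F}\beta_{au}(Y_u-p)+\sum_{u\in T}e_{ju}\theta_u. \tag{10}$$

For this row only, extend $\varphi$ further to cover $T_a$. In total we have made at most $7q$ extensions. Let

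$$D'=\{u\in T\cup T_a:Y_u=0\},\qquad O'=\{u\in F:Y_u=1,\ \beta_{au}<0\},$$

and for $u\in O'$ let $\psi_u$ attain $\mu_{ju}$. Then

$$z'=z-p\sum_{u\in D'}\varphi_u+(1-p)\sum_{u\in O'}\psi_u\in\mathcal Z_r\subseteq K.$$

We compare the contribution of each $u\in F$ to (10) with its contribution to $\sigma_a(z')-\sigma_a(z)$.

* If $u\in D'\cap T$, both equal $-p(\nabla f_j\cdot\varphi_u+g_{au})$.
* If $u\in D'\setminus T$, the first is $-p\beta_{au}\ge-p\alpha_{au}$, and the second is at most $-p\alpha_{au}$.
* If $u\in O'$, the first is at least $(1-p)\beta_{au}$, which equals the second by (8).
* Otherwise the second is zero. Either $Y_u=0$, $u\notin T$ and $\beta_{au}\le0$, or $Y_u=1$ and $\beta_{au}\ge0$. In both cases the first is non-negative.

Hence (10) is at least $\sigma_a(z')\ge0$, and $(\xi,\eta)\in Q'$. ∎

Since $\bar z\in\mathcal Z_0$, induction gives the following.

**Corollary 3.2** *If $\mathcal Z_s\subseteq P$ and $7qt\le s$, then $\bar z\in P^t$.*

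**Example 3.3** *Let $P=\{y\in[0,1]^V:y(S)\ge1\text{ whenever }|S|=s+q\}$. Let $\Phi_u$ contain only the unit vector, and let $\mathcal F_r$ contain all selections with at most $r$ indices. Then $\mathcal Z_s\subseteq P$, so $(p,\dots,p)$ survives $\lfloor s/(7q)\rfloor$ rounds.*

When $s$ is a constant fraction of $|V|$, this example has exponentially many constraints. We next obtain the same behavior from flow models on linearly many nodes.

## 4 The Lower Bound.

### 4.1 An Orientation Polyhedron.

Let $n$ be a positive multiple of $36$. For every $d\ge3$ and every even $n$, there is a $d$-regular bipartite multigraph on $n$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt{d-1}$ (see Marcus, Spielman and Srivastava [17]). Let $H=(V,E)$ be such a graph with $d=576$, so that $|E|=288n$. Write $\delta(u)$ for the set of edges at $u$, and $e(U)$ for the number of edges inside $U$.

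The eigenvalue bound gives $2e(U)\le576|U|^2/n+48|U|$. Hence small sets are sparse:

$$e(U)\le48|U|\qquad\text{if }|U|\le n/12. \tag{11}$$

Large sets are dense, since deleting a vertex destroys at most $576$ edges:

$$e(U)-144|U|\ge144n-432|V\setminus U|\qquad\text{for all }U\subseteq V. \tag{12}$$

The next lemma is of the same type as the on-line matching results of Feldman, Friedman and Pippenger [12].

**Lemma 4.1** *Suppose that at most $n/36$ vertices are requested, one after another. Each requested vertex $u$ can be given a set $E_u\subseteq\delta(u)$ of $432$ edges, immediately and irrevocably, so that distinct vertices receive disjoint sets.*

**Proof.** See Appendix 1.

Introduce a variable $x_{ue}$ for each $u\in V$ and $e\in\delta(u)$, and write $x(u)=\sum_{e\in\delta(u)}x_{ue}$. Let $R$ be the polyhedron defined by

$$
\begin{aligned}
&0\le x_{ue}\le n,\qquad x_{ue}+x_{u'e}\ge1&&(e=uu'\in E),\\
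&0\le y_u\le1,\qquad 144\le x(u)\le144+432n\,y_u&&(u\in V).
\end{aligned}
$$

**Lemma 4.2** *Suppose that an affine map sends $R$ into $P$. Suppose that it carries the variables $y_u$, $u\in V$, to distinct integer variables of $P$, fixes all other integer variables at integers, and gives objective value $y(V)$. If $\mathrm{opt}\le n/2$, then $\mathrm{lp}_t\le504t$ for all $t\ge1$.*

**Proof.** If $n<504t$, use $\mathrm{lp}_t\le\mathrm{opt}$. Otherwise let $q\ge2$ be the largest power of two with $252qt\le n$. Then $n/q<504t$.

Let $\bar z$ have all $x_{ue}=1$ and all $y_u=1/q$. For each set $E'\subseteq\delta(u)$ of $432$ edges, let $\Phi_u$ contain the direction that raises $y_u$ by $1$ and raises $x_{ue}$ by $q$ for every $e\in E'$. Let $\mathcal F_r$ consist of the selections produced by Lemma 4.1 after at most $r$ requests. This is a strategy of depth $s=n/36\ge7qt$.

At every point of $\mathcal Z_s$ we have $x_{ue}\in\{0,1,q\}$ and $x(u)=144+432q\,y_u$. Since the sets $E_u$ are disjoint, no edge has both of its variables equal to zero. Hence $\mathcal Z_s\subseteq R$.

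Apply the affine map to $\bar z$, and its linear part to the directions. By Corollary 3.2, the image of $\bar z$ lies in $P^t$. Its objective value is $n/q$. ∎

### 4.2 Capacitated Facility Location.

For depots $j$ of capacity $C$ and clients $k$ of demand $d_k$, the relaxation $P$ in [14, Section 3.2] is

$$\sum_jv_{jk}=d_k,\qquad\sum_kv_{jk}\le Cy_j,\qquad0\le v_{jk}\le d_ky_j,\qquad0\le y_j\le1 .$$

Our instance uses nearly saturated free depots to pass demand along, a device found in Chuzhoy and Naor [7]. Let $C=576n$.

* Each vertex $u$ has a free depot, a paid depot, and a client of demand $C-144$. These two depots are *admissible* for this client.
* Each edge $e=uu'$ has a free depot and a client of demand $C+1$. The free depots of $e$, $u$ and $u'$ are admissible for this client.

Opening a paid depot costs $1$, and opening a free depot costs $0$. A unit of demand costs $0$ at an admissible depot and $1$ elsewhere. There are $290n$ depots and $289n$ clients.

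Consider a feasible solution, and let $U$ be the set of vertices whose paid depots are closed. Take the clients of $U$ and of the edges inside $U$. Their demand exceeds the capacity of their open admissible depots by at least $e(U)-144|U|$. With $\omega=|V\setminus U|$, inequality (12) shows that the cost is at least

$$\omega+\max\{0,144n-432\omega\}\ge n/3 .$$

For the upper bound, open all free depots and the paid depots on one side of $H$. Let each edge client send one unit to its endpoint on that side, and let the vertex clients on that side use their paid depots. All remaining demand stays at its own free depot. This shows that $\mathrm{opt}\le n/2$.

Finally, we map $(x,y)\in R$ to a point of $P$. Open all free depots, and give the paid depot of $u$ the value $y_u$. The client of $e=uu'$ takes $x_{ue}$ and $x_{u'e}$ from the free depots of $u$ and $u'$. Its own depot supplies the rest, which lies between $0$ and $C$. The client of $u$ takes $x(u)-144$ from its paid depot and the rest from its free depot, whose load is then exactly $C$. Since

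$$0\le x(u)-144\le432n\,y_u\le(C-144)y_u,$$

the resulting point lies in $P$. It costs $y(V)$, so Lemma 4.2 applies.

### 4.3 Capacitated Network Design.

In the model of [14, Section 3.3], traffic is routed in an undirected network. The flow in each direction of an edge is at most its existing capacity plus $C$ times the number of batches installed on it. These numbers are the non-negative integer variables.

Let $C=576n$. The nodes of our network are an origin $o$ and the elements of $V\cup E$. The traffic from $o$ to each $u\in V$ is $576n$. Every batch costs $1$ and routing is free. Table 1 lists the $865n$ edges, together with the image of a point $(x,y)\in R$.

| edge | existing capacity | flow | batches |
|---|---|---|---|
| $\{o,u\}$, $u\in V$ | $144$ | $x(u)$, towards $u$ | $y_u$ |
| $\{o,e\}$, $e=uu'\in E$ | $2n-1$ | $2n-x_{ue}-x_{u'e}$, towards $e$ | $0$ |
| $\{e,u\}$, $e\in\delta(u)$ | $n$ | $n-x_{ue}$, towards $u$ | $0$ |

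*Table 1: The network and the image of a point of $R$.*

The image satisfies the balance and capacity constraints and costs $y(V)$. This does not use the constraint $x(u)\ge144$. We may therefore set $x_{ue}=y_u=1$ on one side of $H$ and $x_{ue}=y_u=0$ on the other, which shows that $\mathrm{opt}\le n/2$.

Now take any feasible solution. For each batch on $\{o,u\}$ or $\{e,u\}$, mark $u$. For each batch on $\{o,e\}$, mark one endpoint of $e$. Let $U$ be the set of unmarked vertices, and consider the node set formed by $U$ and the edges of $H$ inside $U$. No batch lies on its cut, so the cut has capacity

$$144|U|+(2n-1)e(U)+n\big(576|U|-2e(U)\big)=576n|U|+144|U|-e(U).$$

It must carry $576n|U|$, so $e(U)\le144|U|$. By (12), at least $n/3$ vertices are marked, and $\mathrm{opt}\ge n/3$. Lemma 4.2 completes the proof of Theorem 1.1(ii). ∎

## 5 Variations.

Günlük and Pochet also mix base inequalities $f+B_ag_a\ge\pi_a$ with different coefficients $B_a$, provided that $\min_aB_a\ge\max_a\gamma_a$ (see [14, Section 5]). For affine $f$, two of our rounds produce the resulting cut. Indeed, the base inequality and its MIR inequality both have the form

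$$f\ge\gamma_a+B(\tau_a-g_a-1),$$

with $B=B_a$ and $B=\gamma_a$ respectively. After one round, this inequality therefore holds with the common value $B=\max_a\gamma_a$. The numbers $\tau_a$ and $\gamma_a$ are unchanged, and a second round mixes the new inequalities. Allowing these cuts thus at most doubles the constant in Theorem 1.1(ii).

We may also allow every cut that follows from the integrality of $k$ integer forms. Let $M_k(K)$ be the intersection of $M(K)$ with the sets

$$\mathrm{conv}\{(v,y)\in K:Gy\in Z^k\},\qquad G\in Z^{k\times m}.$$

Rank bounds for such cuts, in other polytopes, appear in [10].

**Theorem 5.1** *If $P^t$ is defined using $M_k$, both parts of Theorem 1.1 hold with $t$ replaced by $tk$ in the bounds. The worst-case gap of both problems is then $\Theta(1+m/(tk))$.*

**Proof.** For the upper bound, one round now treats $k$ parts of Lemma 2.1 at once. At a point where their sums $y(T_i)$ are integers, use the inequality in which such a part belongs to $J$ exactly when $y(T_i)\ge1$.

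For the lower bound, let $q$ be a power of two. Let $z$ be a point of the form (6) with fractional set $F$, and fix $G$. By Olson's theorem [19], any sequence of more than $k(q-1)$ vectors in $(Z/qZ)^k$ has a non-empty subsequence with sum zero. Repeatedly remove such subsequences from the columns of $G$ indexed by $F$. A set $T$ of at most $k(q-1)$ indices remains.

Extend $\varphi$ to $T$, and round these coordinates independently along the directions $\varphi_u$. The resulting points have mean $z$. They satisfy $Gy\in Z^k$, because the columns in $F\setminus T$ sum to zero modulo $q$. Together with Theorem 3.1, this shows that $\mathcal Z_r\subseteq K$ implies $\mathcal Z_{r-7kq}\subseteq M_k(K)$. The proof of Lemma 4.2 now applies with $tk$ in place of $t$. ∎

## 6 Non-linear Base Inequalities.

The base functions in [14] may be non-linear, although the applications there use linear ones. We show that this freedom can be worth linearly many rounds.

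Consider any point of the relaxation $P$ of the instance in Section 4.2. Let $x_{ue}$ be the amount that the client of $e$ takes from the free depot of $u$. Let $\rho_u$ and $\rho_e$ be the amounts that the clients of $u$ and $e$ take from inadmissible depots, so that $cv=\sum_u\rho_u+\sum_e\rho_e$. Define

$$f_u=\rho_u+\sum_{e\in\delta(u)}\max\{0,1-x_{ue}\},\qquad f_0=288n+cv .$$

**Theorem 6.1** *On $P$, these convex piecewise linear functions satisfy*

$$f_u\ge0,\qquad f_u+Cy_u\ge432,\qquad f_0\ge\sum_{u\in V}f_u .$$

*Combining the $n$ independent base inequalities as in [14, Lemma 6.2] gives*

$$cv+432\,y(V)\ge144n. \tag{13}$$

*Adding (13) to $P$ gives a bound of at least $\frac23\,\mathrm{opt}$. However, (13) is not valid for $P^t$ when $1\le t<n/1512$.*

**Proof.** The client of $u$ takes at least $C-144-Cy_u-\rho_u$ from its free depot. The capacity of that depot gives $x(u)\le144+Cy_u+\rho_u$. Hence

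$$f_u\ge\rho_u+576-x(u)\ge432-Cy_u.$$

For $e=uu'$ we have $x_{ue}+x_{u'e}+\rho_e\ge1$, and therefore

$$\max\{0,1-x_{ue}\}+\max\{0,1-x_{u'e}\}\le1+\rho_e .$$

Summing over $E$ gives $\sum_uf_u\le f_0$.

The MIR inequalities are $f_u\ge432(1-y_u)$. With one inequality in each group and none in group $0$, the combination is simply their sum. It gives $f_0\ge432(n-y(V))$, which is (13).

On $P$, inequality (13) implies $cv+y(V)\ge n/3\ge\frac23\,\mathrm{opt}$. The last assertion follows from $\mathrm{lp}_t\le504t$. ∎

Each inequality $f_u\ge432(1-y_u)$ is non-convex, and a linear inequality appears only after summation. Equivalently, one can represent the $576n$ maxima by new variables and apply $n$ ordinary MIR inequalities in the larger space. Bodur, Dash and Günlük [4] showed that extended formulations can strengthen split cuts. Here an explicit extension with $O(m)$ new variables reduces the gap after one round from $\Theta(m)$ to at most $3/2$.

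## 7 Conclusion.

For facility location with general non-negative costs and for network design, $t$ rounds of mixing with affine base inequalities leave a worst-case gap of $\Theta(1+m/t)$. A better choice of affine base inequalities valid for the current relaxation cannot improve this order. Neither can a complete description of the convex hull for independent groups.

On our location instances, non-linear base functions remove the obstacle. They disregard the part of a flow that exceeds the amount needed, here $x_{ue}>1$. We make no claim that they give a small gap on every instance, and it would be useful to have a systematic way of finding them. Our lower bound also leaves aside unboundedly nested groups, such as those arising from the in-trees of [14], because Step 4 of Theorem 3.1 preserves only one equation linking the groups.

## Appendix 1: Proof of Lemma 4.1

We maintain a set $W$, initially empty, that contains all requested vertices and has two properties:

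* Its members have received disjoint sets $E_u$.
* Every vertex outside $W$ has fewer than $96$ edges into $W$.

A request in $W$ needs no action. Otherwise, add the requested vertex. Then add further vertices one at a time, as long as some outside vertex has at least $96$ edges into the current set.

We first bound the size of $W$. After $r$ requests, all but at most $r$ of its vertices brought at least $96$ new internal edges when they were added. While $|W|\le n/12$, inequality (11) therefore gives

$$96(|W|-r)\le e(W)\le48|W|,$$

so that $|W|\le2r\le n/18$. Since $W$ grows one vertex at a time and $n/18+1\le n/12$, its size never exceeds $n/18$.

Let $N$ be the set of vertices added for the current request. Every subset of $N$ satisfies (11). By Hall's theorem, applied with $48$ copies of each vertex, each edge inside $N$ can be charged to one of its endpoints so that no vertex is charged more than $48$ edges (see also Frank and Gyárfás [13]).

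Each $u\in N$ discards the edges charged to it and its edges into the old set $W\setminus N$. At least $576-48-95\ge432$ edges remain, and we choose $E_u$ among them. Every edge inside $N$ has been discarded by one endpoint, and every edge between $N$ and the old set has been discarded by its endpoint in $N$. The sets $E_u$ thus remain disjoint. ∎
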